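\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\Fcal{\mathcal F}
\def\KL{\mathrm{KL}}
\def\tr{\operatorname{tr}}
\def\Cov{\operatorname{Cov}}
\def\Var{\operatorname{Var}}

\begin{document}
\title{Chi-Square Scans Are Nearly Optimal\\ for Every Class of Signal Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short signal segment, with a shape from a given class, is hidden in a long noisy sequence. For three particular classes, Cai and Yuan (2014) attained the optimal rates of detection by scanning with linear and quadratic statistics. We prove that this strategy is universal. For every class of shapes, the detection boundary is attained, up to an arbitrarily small power of the signal-to-noise ratio, by projecting each window onto a fixed list of subspaces and taking the largest standardized chi-square statistic. To this accuracy, the boundary is determined by how much of the signal can be captured by few subspaces of low dimension. A corresponding result holds for testing a Gaussian mean against an arbitrary set of alternatives. We also show that some loss is unavoidable. The proof rests on an inequality that controls the higher Hermite coefficients of a convex function through those of degree two.
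\end{abstract}

\noindent{\bf Keywords:} chi-square test, convexity, Hermite expansion, minimax detection, scan statistics.

\noindent{\bf AMS Subject Classification:} Primary: 62G10; Secondary: 62C20, 60E15.

\newpage

\section{Introduction}

Copy number changes, peaks in sequencing data and transits in a light curve all occupy a short stretch of a long record, and they are usually found by scanning. When the signal is constant on its segment, the limits of detection are well understood (see, e.g., Arias-Castro, Donoho and Huo, 2005; Jeng, Cai and Li, 2010; Chan and Walther, 2013). Cai and Yuan (2014) went further and treated signals of a known shape, arbitrary signals, and H\"older signals. Their three optimal detectors use a linear statistic, a sum of squares, and a sum of squares of linear statistics, respectively.

Prior knowledge about a shape takes many other forms. The signal may be a deformed copy of a template, an oscillation of drifting frequency, or a word from a code. For such classes there is no evident reason to stop at quadratic statistics, because the structure of the class may show only in correlations of order three or higher. In this paper we prove that, up to a subpolynomial factor, one can always stop there.

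\subsection{Segments from a General Class of Shapes}

We observe
$$
X_i=\mu_i+\epsilon_i,\qquad i=1,\ldots,n,
$$
where the errors are independent $N(0,\sigma^2)$ variables and $\sigma$ is known. A \emph{class of shapes} of length $d$ is any nonempty set $\Theta\subset\bR^d$ at positive distance from the origin. We test $H_0:\mu=0$ against
$$
H_1:\ (\mu_{a+1},\ldots,\mu_{a+d})\in\Theta\ \text{ for some }0\le a\le n-d,\text{ and $\mu_i=0$ elsewhere}.
$$
The length $d$, the class $\Theta$ and the noise level $\sigma$ may vary freely with $n$, except that $d\le n^\xi$ for a fixed $\xi<1$. The \emph{risk} of a test is its type I error plus its largest type II error. A test is \emph{consistent} if its risk tends to zero, and the class is \emph{detectable} if such a test exists. The class is \emph{undetectable} if the smallest possible risk tends to one.

We write $|x|$ for the Euclidean norm of a vector and $\|T\|$ for the Hilbert--Schmidt norm of a matrix or tensor. All projections are orthogonal and have rank at least one.

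\subsection{Summary of Results}

Suppose that each window is projected onto $N$ fixed subspaces of dimension $D$, and a chi-square statistic is computed from each projection. A union bound shows that a shape $\theta$ is detected as soon as one of the projections $P$ satisfies
\begin{equation}
\label{eq:informal}
|P\theta|^2\ \ge\ C\sigma^2\left(\log(nN)+\sqrt{D\log(nN)}\right).
\end{equation}
This is the rate of Cai and Yuan (2014) for arbitrary signals, with $(n,d)$ replaced by $(nN,D)$. Allowing subspaces of different dimensions and weights, and optimizing over them, we obtain a geometric quantity $\Gamma(\Theta)$. Up to a constant, it is the largest noise variance at which this argument applies.

Our main result is that (\ref{eq:informal}) is essentially the only reason why a class can be detectable. For every class $\Theta$ and every fixed $\eta>0$,
$$
\begin{array}{ll}
\sigma^2<\Gamma(\Theta)/12&\Longrightarrow\quad\text{a chi-square scan is consistent},\\[3pt]
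\sigma^2\ge g^{\eta}\,\Gamma(\Theta)&\Longrightarrow\quad\Theta\text{ is undetectable}.
\end{array}
$$
Here $g$ is at most $\sup_{\theta\in\Theta}|\theta|^2/\Gamma(\Theta)$, the signal-to-noise ratio at the boundary. No convexity, symmetry, smoothness or entropy condition is imposed. The factor $g^\eta$ cannot be replaced by a constant, or even by a small multiple of $\log g/\log\log g$.

The result also applies at a known location, where it describes the minimax detection boundary of an arbitrary subset of $\bR^d$ up to a factor $C_\eta d^\eta$. It further implies that Gaussian noise is nearly least favorable among independent sub-Gaussian errors, for every class of shapes.

The detectors themselves are not new. Tests that combine chi-square statistics over a collection of subspaces were developed by Baraud (2002) and Baraud, Huet and Laurent (2003). Their optimality has been established for special families, such as ellipsoids and quadratically convex orthosymmetric sets (Baraud, 2002; Ingster and Suslina, 2003; Neykov, 2023). Other natural procedures are known not to be universal. For instance, the generalized likelihood ratio test is suboptimal already for some convex cones (Wei, Wainwright and Guntuboyina, 2019).

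For general sets, Abdalla, Paouris and Vershynin (2026) bounded the detection radius from below using the moments of $\langle\theta,\theta'\rangle$ for two independent draws from a prior. Zheng and Wang (2027) proved that the best such bound is always sharp up to constants. Their characterization is more precise than ours, but it is of a different kind. It is an infimum over priors that involves moments of all orders, and the corresponding test is a likelihood ratio against a least favorable prior. We show that statistics of degree two and a union bound suffice. In dual form, a prior can be certified to be hard by examining quadratic forms alone.

Section \ref{sec:scan} defines the detectors, and Section \ref{sec:main} states the converse and its consequences. Section \ref{sec:tools} presents the two results on which the converse rests. Section \ref{sec:disc} discusses what remains open. The proofs occupy Section \ref{sec:proof} and the Appendix.

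\section{Scanning over Subspaces}
\label{sec:scan}

For $L\ge1$, a \emph{library of level $L$} in $\bR^d$ is a finite list of projections $P_j$, of ranks $D_j$, with weights $h_j$ such that
$$
\sum_j e^{-h_j}\le e^{-L}.
$$
In particular $h_j\ge L$. Put
$$
w(D,h)=h+\sqrt{Dh},
$$
and define
\begin{equation}
\label{eq:Gamma}
\Gamma_L(\Theta)=\sup_{\text{libraries of level }L}\ \ \inf_{\theta\in\Theta}\ \max_j\ \frac{|P_j\theta|^2}{w(D_j,h_j)}.
\end{equation}
This is a covering quantity. It is large when every shape has substantial energy in one of a few subspaces of low dimension. Note that $\Gamma_L(r\Theta)=r^2\Gamma_L(\Theta)$ and $0<\Gamma_L(\Theta)\le\inf_{\theta\in\Theta}|\theta|^2/L$. We also put
$$
g_L(\Theta)=\min\left\{\frac{\sup_{\theta\in\Theta}|\theta|^2}{\Gamma_L(\Theta)},\ L+d\right\},
$$
so that $g_L(\Theta)\ge L$. When the subscript is omitted, $L=3\log n$. In that case $g=g(\Theta)\to\infty$.

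Fix a library of level $3\log n$ for each length $d\le n$. With $X_{a,d}=(X_{a+1},\ldots,X_{a+d})^\top$, the \emph{chi-square scan} rejects $H_0$ when
$$
W_n:=\max_{a,d}\ \max_j\ \frac{|P_jX_{a,d}|^2/\sigma^2-D_j}{2\,w(D_j,h_j)}>1,
$$
where $j$ runs over the library for length $d$. It needs to know neither the location nor the length of the segment.

\begin{theorem}
\label{th:upper}
Every chi-square scan has type I error at most $1/n$. If $\sigma^2<\Gamma(\Theta)/12$, the library for length $d$ can be chosen so that the type II error over $\Theta$ is at most $n^{-3}$.
\end{theorem}

Up to standardization, each detector of Cai and Yuan (2014) uses one subspace for each length. For a known shape it is the line spanned by that shape. For arbitrary signals it is all of $\bR^d$. For smooth signals it is a space of step functions. Other classes call for many subspaces. For shapes with $s$ nonzero entries, for example, one may use all coordinate subspaces of dimension $s$, each with weight $L+\log\binom ds$.

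\section{Arbitrary Classes of Shapes}
\label{sec:main}

The following converse to Theorem \ref{th:upper} is the main result of the paper.

\begin{theorem}
\label{th:lower}
Fix $\xi<1$ and $\eta>0$. Let $\Theta$ be any class of shapes of length $d\le n^\xi$. If
$$
\sigma^2\ge g^\eta\,\Gamma(\Theta),
$$
then $\Theta$ is undetectable.
\end{theorem}

To state this in terms of rates, let $\Fcal\subset\bR^d$ be closed under multiplication by numbers in $[0,1]$. Every cone and every convex set containing the origin has this property. Write $\Fcal(r)=\{\theta\in\Fcal:|\theta|\ge r\}$, which consists of the shapes of amplitude at least $r/\sqrt d$. With the convention $\Gamma(\emptyset)=\infty$, let
$$
\gamma_n=\inf\{r>0:\Gamma(\Fcal(r))>12\sigma^2\}.
$$

\begin{corollary}
\label{co:rate}
Fix $\xi<1$ and $0<\eta<1$, and let $d\le n^\xi$. If $r>\gamma_n$, a chi-square scan is consistent for $\Fcal(r)$. If $0<r<\gamma_n$ and $r/\sigma\le(\gamma_n/\sigma)^{1-\eta}$, then $\Fcal(r)$ is undetectable.
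\end{corollary}

The loss is measured against the rate itself, and not against $n$ or $d$. Thus $\gamma_n/\sigma$ has the correct exponent whether it is a power of $n$ or a power of $\log n$.

The next statement concerns the classical problem in which the location is known.

\begin{corollary}
\label{co:known}
For each $\eta>0$ there is a constant $C$ with the following property. Let $\Theta\subset\bR^d$ be any class, and test $\theta=0$ against $\theta\in\Theta$ from one observation with law $N(\theta,\sigma^2I_d)$. If $\sigma^2<\Gamma_2(\Theta)/12$, a maximum of standardized chi-square statistics gives a test of risk at most $0.3$. If $\sigma^2\ge Cd^\eta\,\Gamma_2(\Theta)$, every test has risk at least $0.9$.
\end{corollary}

A likelihood ratio may depend delicately on the law of the errors. A chi-square scan needs only their variance and a tail bound. This leads to a comparison between noise distributions that holds for all classes at once.

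\begin{corollary}
\label{co:subg}
Fix $\xi<1$ and $\eta,b>0$. Suppose that a class $\Theta$ of length $d\le n^\xi$ is detectable in $N(0,\sigma^2)$ noise. Then one chi-square scan, with a threshold depending only on $b$, is consistent for the class $g^\eta\Theta$ under all independent errors with mean zero, variance $\sigma^2$ and $\bE\exp(\epsilon_i^2/(b\sigma)^2)\le2$.
\end{corollary}

Finally, the gap between Theorems \ref{th:upper} and \ref{th:lower} cannot be closed completely.

\begin{theorem}
\label{th:gap}
There are a constant $c>0$ and classes $\Theta$ of length $\lfloor\sqrt n\rfloor$ that are detectable at a noise level satisfying
$$
\sigma^2\ge c\,\frac{\log g}{\log\log g}\,\Gamma(\Theta).
$$
\end{theorem}

\section{Spread Priors and Convex Functions}
\label{sec:tools}

Call a prior $\pi$ on $\bR^d$ \emph{$L$-spread} if
$$
\pi\left\{|P\theta|^2>w(D,h)\right\}\le e^{-h/2}
$$
for every $h\ge L$ and every projection $P$, where $D$ is the rank of $P$. A greedy covering argument shows that a class with no good library carries a spread prior. We borrow the word from the theory of thresholds for random sets, where covers and spread measures are dual in a similar way (Frankston, Kahn, Narayanan and Park, 2021).

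By definition, a spread prior defeats the union bound of Section \ref{sec:scan}. The substance of Theorem \ref{th:lower} is that it defeats every test. From now on $Z$, with or without subscripts or primes, denotes a standard Gaussian vector. For $\theta\sim\pi$ independent of $Z$, let $K_\pi(t)$ be the Kullback--Leibler divergence of the law of $\sqrt t\,\theta+Z$ from $N(0,I_d)$.

\begin{theorem}
\label{th:spread}
For each $\eta>0$ there is a constant $C$ with the following property. Let $L\ge1$ and $g\ge2$, and let $\pi$ be an $L$-spread prior with finite support in $\{\theta\in\bR^d:|\theta|^2\le g\}$. Then
$$
K_\pi(t)\le Cg^\eta\,tL\qquad\text{for all }t\le\frac1{Cg^\eta}.
$$
The constant does not depend on $d$.
\end{theorem}

The special role of degree two comes from convexity. The log-likelihood ratio of any Gaussian location mixture is a convex function of the data, and the next theorem restricts the Hermite coefficients $\bE\nabla^kf(Z)$ of such a function.

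\begin{theorem}
\label{th:convex}
Let $k\ge2$ and $\eta>0$. Let $f$ be a smooth convex function on $\bR^d$ whose derivatives have polynomial growth. Put $T=\bE\nabla^kf(Z)$ and $H=\nabla^2f(Z)$. Let $G\ge2$ satisfy either $G\ge d$ or $G\|T\|\ge\sup_z\tr\nabla^2f(z)$. Then there is a projection $P$, of some rank $D$, such that
\begin{equation}
\label{eq:convex}
\|T\|^2\le CG^\eta\min\left\{\bE|P\nabla f(Z)|^2,\ \ \frac{\tr(P\,\bE H)}{\sqrt D}\left(\bE\|H\|^2\right)^{1/2}\right\},
\end{equation}
where $C$ depends only on $k$ and $\eta$. In particular,
\begin{equation}
\label{eq:bks}
\|\bE\nabla^kf(Z)\|^2\le Cd^\eta\,\|\bE H\|\left(\bE\|H\|^2\right)^{1/2}.
\end{equation}
\end{theorem}

Inequality (\ref{eq:bks}) is a convex counterpart of the inequalities of Talagrand (1996) and Benjamini, Kalai and Schramm (1999), which bound the higher Fourier levels of a monotone Boolean function by the first. The general analogy between monotonicity and convexity is developed by De, Nadimpalli and Servedio (2022). Positive semidefiniteness of $H$ is not enough by itself. For the matrix field $H(z)=zz^\top$, which is not a Hessian when $d\ge2$, the quantity $\|\bE\nabla^2H(Z)\|^2$ is of order $d^2$, whereas $\|\bE H\|(\bE\|H\|^2)^{1/2}$ is of order $d^{3/2}$. The proof must therefore also use the symmetry of $T$ in all $k$ indices.

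Theorem \ref{th:spread} is deduced in three steps. If the divergence is large, we first move to a slightly higher signal-to-noise ratio at which it grows only polynomially. There the log-likelihood ratio has substantial weight on bounded degrees. Next we show that much of this weight survives when $\theta$ is replaced by a variable $U$ that carries little information about it. Theorem \ref{th:convex} then produces a subspace, depending only on $U$, that captures more energy than a spread prior allows.

\section{Discussions}
\label{sec:disc}

The exact price of using only chi-square scans is not determined here. It is at least of order $\log g/\log\log g$ and at most $g^{o(1)}$. We do not know whether a power of $\log g$ always suffices. For the three classes of Cai and Yuan (2014), their direct arguments give the rates up to constants.

Our results concern the form of a nearly optimal detector, and not its running time. The library is obtained by a greedy covering of $\Theta$ and may be exponentially large. Finding conditions under which it can be searched quickly is a separate problem.

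The scan also locates what it detects, and it applies unchanged when several segments are present. By the proof of Theorem \ref{th:upper}, with probability at least $1-1/n$ every window whose statistic exceeds the threshold meets a signal segment.

\section{Proofs}
\label{sec:proof}

The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Upper bound}

We prove Theorem \ref{th:upper}. If $\chi$ is chi-square with $D$ degrees of freedom and noncentrality $B\ge0$, then each of the events
$$
\chi\ge D+B+2\sqrt{(D+2B)h}+2h,\qquad \chi\le D+B-2\sqrt{(D+2B)h}
$$
has probability at most $e^{-h}$ (Birg\'e, 2001, Lemma 8.1). Taking $B=0$, a window with no signal exceeds the threshold with probability at most $\sum_je^{-h_j}\le e^{-L}$. There are at most $n^2$ windows, and $e^{-L}=n^{-3}$.

Now choose a library for which the infimum in (\ref{eq:Gamma}) exceeds $12\sigma^2$. On the true window, some member $(P,h)$ of rank $D$ has $B=|P\theta|^2/\sigma^2\ge12w(D,h)$. Since
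$$
2\sqrt{(D+2B)h}\le2\sqrt{Dh}+B/2+4h,
$$
we have $\chi-D>B/2-4w(D,h)\ge2w(D,h)$ with probability at least $1-e^{-L}$.

\subsection{Convex functions}

For a random or deterministic matrix $M$ with singular values $s_i$, put $\|M\|_q=(\bE\sum_is_i^q)^{1/q}$. These norms obey H\"older's inequality and are log-convex in $1/q$. We use the noncommutative Khintchine inequality (Lust-Piquard, 1986) in its Gaussian form. For $2\le q\le4$, fixed matrices $A_i$ and independent standard normal variables $z_i$,
\begin{equation}
\label{eq:nck}
\Big\|\sum_iz_iA_i\Big\|_q\le C\max\left\{\Big\|\Big(\sum_iA_iA_i^\top\Big)^{1/2}\Big\|_q,\ \Big\|\Big(\sum_iA_i^\top A_i\Big)^{1/2}\Big\|_q\right\},
\end{equation}
where $C$ is absolute.

Let $E_0,\ldots,E_k$ be finite-dimensional Euclidean spaces and let $T\in E_0\otimes\cdots\otimes E_k$. For distinct $u,v\in\{1,\ldots,k\}$, contract each factor other than $E_u$ and $E_v$ with its own independent standard Gaussian vector. The result is a random matrix $T_{uv}$, with rows indexed by $E_u$ and columns by $E_v$. The factor $E_0$ is always contracted. Note that $\bE\langle T_{uv},T'_{uv}\rangle=\langle T,T'\rangle$.

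\begin{lemma}
\label{le:tensor}
Let $k\ge2$, $\eta>0$ and $G\ge2$. Suppose that $\|T_{uv}\|_{4/3}\le G\|T\|$ for all distinct $u,v\in\{1,\ldots,k\}$. Then there are such a pair $u,v$ and a deterministic projection $P$ on $E_u$, of some rank $D$, for which
$$
\|PT_{uv}\|_1\ge cG^{-\eta}\sqrt D\,\|T\|.
$$
The constant $c>0$ depends only on $k$ and $\eta$.
\end{lemma}

Lemma \ref{le:tensor} is proved in the Appendix. We now derive Theorem \ref{th:convex}. Let
$$
M=T(\cdot,\cdot,Z_1,\ldots,Z_{k-2}),
$$
with independent $Z_i$. We claim that for every fixed matrix $A$,
\begin{equation}
\label{eq:proj}
\|AM\|_{4/3}\le C\|AH\|_{4/3}.
\end{equation}
For $k=2$ we have $M=\bE H$, and this is Jensen's inequality.

For $k>2$ we use the standard fact that the Gaussian projection is bounded in these norms. For a matrix-valued function $\Phi$ of $Z=(z_i)$, let $\Pi\Phi=\sum_iz_iA_i$ with $A_i=\bE z_i\Phi$. Bessel's inequality gives $\sum_iA_iA_i^\top\preceq\bE\Phi\Phi^\top$ and $\sum_iA_i^\top A_i\preceq\bE\Phi^\top\Phi$. By (\ref{eq:nck}) and Jensen's inequality, $\|\Pi\Phi\|_4\le C\|\Phi\|_4$. Since $\Pi$ is self-adjoint, it is also bounded in the dual norm $\|\cdot\|_{4/3}$. Now write $Z=j^{-1/2}(Z_1+\cdots+Z_j)$ with $j=k-2$, and apply $\Pi$ to $AH$ in each of the variables $Z_1,\ldots,Z_j$. By Gaussian integration by parts the result is $j^{-j/2}AM$. This proves (\ref{eq:proj}).

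We have $\|M\|_{4/3}\le d^{1/4}\|M\|_2=d^{1/4}\|T\|$. Since $H\succeq0$, (\ref{eq:proj}) also gives $\|M\|_{4/3}\le C\sup_z\tr\nabla^2f(z)$. Under either assumption on $G$, therefore, $\|M\|_{4/3}\le CG\|T\|$.

Apply Lemma \ref{le:tensor} with $E_0=\bR$ and exponent $\eta/2$. Because $T$ is symmetric, every $T_{uv}$ has the law of $M$ times an independent standard normal variable. We obtain a projection $P$ of rank $D$ with
\begin{equation}
\label{eq:nuc}
\|T\|^2\le CG^\eta D^{-1}\|PM\|_1^2.
\end{equation}
The matrix $PM$ has rank at most $D$. Hence, by the Hermite expansion of $P\nabla f$,
$$
D^{-1}\|PM\|_1^2\le\|PM\|_2^2=\|\bE\nabla^{k-1}(P\nabla f)(Z)\|^2\le(k-1)!\,\bE|P\nabla f(Z)|^2.
$$
Similarly, by (\ref{eq:proj}) and H\"older's inequality,
$$
D^{-1}\|PM\|_1^2\le\frac{\|PM\|_{4/3}^2}{\sqrt D}\le\frac{C\|PH^{1/2}\|_2^2\,\|H^{1/2}\|_4^2}{\sqrt D}=C\,\frac{\tr(P\,\bE H)}{\sqrt D}\left(\bE\|H\|^2\right)^{1/2}.
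$$
Together with (\ref{eq:nuc}), these two bounds prove (\ref{eq:convex}). For (\ref{eq:bks}), take $G=2d$ and use $\tr(P\,\bE H)\le\sqrt D\,\|\bE H\|$.

\subsection{Spread priors}

This subsection proves Theorem \ref{th:spread}.

\subsubsection{Preliminaries}

Let $\pi$ be $L$-spread, let $\nu\ll\pi$ be another prior, and let $P$ have rank $D$. Then
\begin{equation}
\label{eq:entspread}
\bE_\nu|P\theta|^2\le4\,w\big(D,\ L+\KL(\nu\|\pi)\big).
\end{equation}
To see this, define $\zeta\ge0$ by $|P\theta|^2=w(D,\zeta)$. Since $\pi\{\zeta>h\}\le e^{-h/2}$ for $h\ge L$, we have $\bE_\pi e^{\zeta/4}\le2e^{L/4}$. The variational formula for the divergence gives
$$
\bE_\nu\zeta\le4\KL(\nu\|\pi)+L+4\log2\le4\big(L+\KL(\nu\|\pi)\big).
$$
Concavity of $w(D,\cdot)$ yields (\ref{eq:entspread}).

Let $Y_s=\sqrt s\,\theta+Z$, and put
$$
J(s)=s\,\bE|\bE(\theta\mid Y_s)|^2,\qquad B(s)=s^2\,\bE\|\Cov(\theta\mid Y_s)\|^2.
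$$
For any finitely supported prior, the formulas for the first two derivatives of mutual information in a Gaussian channel (Guo, Shamai and Verd\'u, 2005; Payar\'o and Palomar, 2009) read
\begin{equation}
\label{eq:immse}
K_\pi'(s)=\frac{J(s)}{2s},\qquad K_\pi''(s)=\frac{B(s)}{2s^2}.
\end{equation}
Thus $K_\pi$ is convex with $K_\pi(0)=0$. Moreover $K_\pi\le J/2$ and $sJ'=J+B$.

We need three standard Hermite identities. Let $\varphi$ be a smooth vector-valued function, bounded together with each of its derivatives, and let $\alpha_j=\|\bE\nabla^j\varphi(Z)\|^2/j!$. With $Z'$ independent of $Z$,
\begin{equation}
\label{eq:hermite}
\begin{gathered}
\bE|\varphi(Z)|^2=\sum_{j\ge0}\alpha_j,\qquad\bE\|\nabla\varphi(Z)\|^2=\sum_{j\ge0}j\alpha_j,\\
\bE\left|\bE\left[\varphi\big((Z'+Z)/\sqrt2\big)\,\middle|\,Z\right]\right|^2=\sum_{j\ge0}2^{-j}\alpha_j.
\end{gathered}
\end{equation}

The next lemma, proved in the Appendix, isolates the features of $\theta$ that can be estimated well. Here $I$ denotes mutual information.

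\begin{lemma}
\label{le:U}
Let $\pi$ have finite support, and let $s>0$ and $\lambda\ge1$. There is a finitely valued random variable $U$, with $(U,\theta)$ independent of the noise, such that $I(U;\theta)\le K_\pi(2\lambda s)$ and
$$
\Var\big(\bE[\varphi(Y_s)\mid\theta]\ \big|\ U\big)\le\lambda^{-1}\Var\big(\varphi(Y_s)\mid U\big)
$$
for every bounded measurable real function $\varphi$.
\end{lemma}

\subsubsection{Choice of the signal-to-noise ratio}

Fix an integer $p\ge1+2/\eta$. Let $t_0=1/(C_0g^\eta)$, where $C_0\ge1$ will be chosen at the end. All other constants depend only on $\eta$, and not on $C_0$. By convexity of $K_\pi$, it suffices to show that $J(t_0)\le L$. Suppose instead that $J(t_0)>L$.

Since $J(s)\le sg$, the function $J(s)s^{-p}$ attains its maximum over $[t_0,\infty)$ at some point $t$. Then
$$
(t/t_0)^p\le J(t)\le(t/t_0)\,g,
$$
so that
\begin{equation}
\label{eq:tsmall}
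t\le t_0\,g^{1/(p-1)}\le C_0^{-1}g^{-\eta/2}\le1.
\end{equation}
Write $J=J(t)$ and $B=B(t)$. Maximality and (\ref{eq:immse}) give
\begin{equation}
\label{eq:regular}
J>L,\qquad J(rt)\le r^pJ\ \text{ for all }r\ge1,\qquad B\le(p-1)J.
\end{equation}

Let
$$
F(y)=\log\int\exp\left(\sqrt t\,\langle\theta,y\rangle-t|\theta|^2/2\right)d\pi(\theta)
$$
be the log-likelihood ratio. Then $\nabla F(y)=\sqrt t\,\bE(\theta\mid Y_t=y)$ and $\nabla^2F(y)=t\Cov(\theta\mid Y_t=y)$. In particular $F$ is convex, its derivatives of every positive order are bounded, and $\tr\nabla^2F\le tg$.

\subsubsection{Replacing $\theta$ by $U$}

Let $Y'=\sqrt{2t}\,\theta+Z'$ and $Y=(Y'+Z)/\sqrt2$, with $Z$ and $Z'$ independent. The pair $(\theta,Y)$ has the law of $(\theta,Y_t)$. Take $U$ from Lemma \ref{le:U} with $s=2t$ and $\lambda=2^p$, with $(U,\theta)$ independent of $(Z,Z')$. By (\ref{eq:regular}),
\begin{equation}
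\label{eq:info}
I(U;\theta)\le K_\pi(2^{p+2}t)\le CJ.
\end{equation}

Apply (\ref{eq:hermite}) to $\varphi(z)=\nabla F(\sqrt t\,\theta+z)$, and let $\bar\alpha_j$ be the average of $\alpha_j$ over $\theta$. Then $\sum_j\bar\alpha_j=J$ and $\sum_jj\bar\alpha_j=B$. By Jensen's inequality and (\ref{eq:regular}),
$$
\bE\big|\bE[\nabla F(Y)\mid\theta,Z]\big|^2=\sum_j2^{-j}\bar\alpha_j\ge2^{-B/J}J\ge2^{1-p}J.
$$
For a fixed value of $Z$, each coordinate of $\nabla F(Y)$ is a bounded function of $Y'$. Lemma \ref{le:U} therefore gives
$$
\bE\big|\bE[\nabla F(Y)\mid\theta,Z]\big|^2\le\bE\big|\bE[\nabla F(Y)\mid U,Z]\big|^2+2^{-p}J.
$$
Define the convex functions
$$
f_u(z)=\bE\left[F\big((Y'+z)/\sqrt2\big)\,\middle|\,U=u\right].
$$
The last two inequalities show that $\bE|\nabla f_U(Z)|^2\ge2^{-p-1}J$.

Put $T_k(u)=\bE\nabla^kf_u(Z)$ and $b_u=\bE\|\nabla^2f_u(Z)\|^2$. Jensen's inequality gives $\bE b_U\le B\le pJ$. By (\ref{eq:hermite}), for every integer $m\ge1$,
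$$
\bE|\nabla f_u(Z)|^2\le\sum_{k=1}^m\|T_k(u)\|^2+\frac{b_u}m.
$$
Taking $m=p\,2^{p+2}$ and averaging over $u$, we conclude that
\begin{equation}
\label{eq:lowdeg}
J\le2^{p+2}\sum_{k=1}^m\bE\|T_k(U)\|^2.
\end{equation}

\subsubsection{Bounding the Hermite coefficients}

Draw $\theta'$ from the posterior law of $\theta$ given $Y$, conditionally independently of all other variables given $Y$. Then $\theta'\sim\pi$, and $U\to\theta\to Y\to\theta'$ is a Markov chain. Let $\nu_u$ be the law of $\theta'$ given $U=u$, and put $h_u=L+\KL(\nu_u\|\pi)$. By (\ref{eq:regular}) and (\ref{eq:info}),
\begin{equation}
\label{eq:hU}
\bE h_U=L+I(U;\theta')\le L+I(U;\theta)\le CJ.
\end{equation}
Moreover,
$$
t\,\bE[\theta'\theta'^\top\mid Y,U]=\nabla^2F(Y)+\nabla F(Y)\nabla F(Y)^\top.
$$
Condition on $U=u$ and use Jensen's inequality and (\ref{eq:entspread}). For every projection $P$ of rank $D$, this gives
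\begin{equation}
\label{eq:fu}
\tr\big(P\,\bE\nabla^2f_u(Z)\big)+\bE|P\nabla f_u(Z)|^2\le t\,\bE_{\nu_u}|P\theta'|^2\le4t\,w(D,h_u).
\end{equation}

We claim that, for all $u$ and all $1\le k\le m$,
\begin{equation}
\label{eq:Tk}
\|T_k(u)\|^2\le Cg^{\eta/2}\,t\left(h_u+\sqrt{h_ub_u}\right).
\end{equation}
If $\|T_k(u)\|\le t$, this is clear, because $t\le1\le h_u$. So assume that $\|T_k(u)\|>t$. For $k=1$, apply (\ref{eq:fu}) to the projection onto the vector $T_1(u)$ to get $\|T_1(u)\|^2\le8th_u$. For $k\ge2$ we have $g\|T_k(u)\|\ge tg\ge\sup_z\tr\nabla^2f_u(z)$. Theorem \ref{th:convex} then applies with $G=g$ and exponent $\eta/2$. Combined with (\ref{eq:fu}), it yields, for some $D$,
$$
\|T_k(u)\|^2\le Cg^{\eta/2}\,t\left(h_u+\sqrt{Dh_u}\right)\min\left\{1,\sqrt{b_u/D}\right\}.
$$
This proves (\ref{eq:Tk}).

Insert (\ref{eq:Tk}) into (\ref{eq:lowdeg}). The Cauchy--Schwarz inequality, the bound $\bE b_U\le pJ$, (\ref{eq:hU}) and (\ref{eq:tsmall}) give
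$$
J\le Cg^{\eta/2}\,tJ\le(C/C_0)\,J.
$$
For $C_0>C$ this is a contradiction, and Theorem \ref{th:spread} is proved.

\subsection{Lower bound}

\subsubsection{Construction of the prior}

\begin{lemma}
\label{le:prior}
For each $\eta>0$ there is a constant $C$ with the following property. Let $\Theta\subset\bR^d$ be a class and let $L\ge1$. Put $\kappa=C\,g_L(\Theta)^\eta\,\Gamma_L(\Theta)/\sigma^2$. If $\kappa\le1$, there is a finitely supported prior $\pi$ on $\Theta$ with
$$
K_\pi(\sigma^{-2})\le\kappa\,(L+\log d).
$$
\end{lemma}

To prove this, rescale $\Theta$ and $\sigma$ together so that $\Gamma_L(\Theta)=1/5$. Let
$$
\Theta_1=\{\theta\in\Theta:|\theta|^2\le w(d,L+1)\}.
$$
On $\Theta_1$ we have $|\theta|^2\le3g_L(\Theta)\le3(L+d)$. This set is nonempty, since otherwise the identity matrix with weight $L+1$ would show that $\Gamma_L(\Theta)\ge1$. Let $\Theta'$ be a maximal $1/2$-separated subset of $\Theta_1$. A volume comparison shows that its cardinality $N_0$ is at most $(1+4\sqrt{3(L+d)})^d$. Hence
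$$
L_0:=2(L+1)+2\log(1+\log N_0)\le C(L+\log d).
$$

We now delete points from $\Theta'$ in stages. Suppose that the remaining set is nonempty and its uniform distribution is not $L_0$-spread. Then there are a projection $P_j$ of rank $D_j$ and a number $h_j\ge L_0$ such that $|P_j\theta|^2>w(D_j,h_j)$ for more than a fraction $e^{-h_j/2}$ of the remaining points. Delete those points and repeat.

Suppose that all points are eventually deleted. The fractions deleted at the successive stages sum to at most $\sum_{i\le N_0}1/i\le1+\log N_0$. Therefore
$$
\sum_je^{-h_j}\le e^{-L_0/2}(1+\log N_0)=e^{-L-1}.
$$
Adding the identity matrix with weight $L+1$ gives a library of level $L$. For shapes outside $\Theta_1$, the identity makes the ratio in (\ref{eq:Gamma}) exceed one. Each $\theta\in\Theta_1$ lies within distance $1/2$ of a point $\theta'$ with $|P_j\theta'|^2>w(D_j,h_j)\ge1$ for some $j$. Then $|P_j\theta|\ge|P_j\theta'|/2$. It follows that $\Gamma_L(\Theta)\ge1/4$, a contradiction.

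The procedure therefore stops at an $L_0$-spread prior. Theorem \ref{th:spread}, with $L_0$ and $3g_L(\Theta)$ in place of $L$ and $g$, and with $t=\sigma^{-2}=5\Gamma_L(\Theta)/\sigma^2$, completes the proof of the lemma.

\subsubsection{Hiding the location}

We prove Theorem \ref{th:lower}. Apply Lemma \ref{le:prior} with exponent $\eta/2$ and $L=3\log n$. Since $\kappa\le Cg^{-\eta/2}\to0$, for large $n$ we obtain a prior with
$$
K:=K_\pi(\sigma^{-2})=o(\log n).
$$
Place a shape drawn from $\pi$ in one of $N=\lfloor n/d\rfloor$ disjoint windows, chosen uniformly. The likelihood ratio is $\bar\ell=N^{-1}\sum_i\ell_i$, where $\ell_i$ is the likelihood ratio of the mixture in window $i$. Under $H_0$ the $\ell_i$ are independent with mean one. Every test has risk at least $\bE_0\min(1,\bar\ell)$.

Let $q=\bE_0[\ell_1\mathbf 1\{\ell_1>\sqrt N\}]$. Since $\bE_0\ell_1\log\ell_1=K$ and $x\log x\ge-1$,
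$$
q\le\frac{2(K+1)}{\log N}\to0,
$$
where we used $d\le n^\xi$. Under $H_0$, the truncated average $N^{-1}\sum_i\ell_i\mathbf 1\{\ell_i\le\sqrt N\}$ has mean $1-q$ and variance at most $N^{-1/2}$. It does not exceed $\bar\ell$. Hence
$$
\bE_0\min(1,\bar\ell)\ge1-q-N^{-1/4}\to1,
$$
and $\Theta$ is undetectable.

\subsection{Consequences}

\subsubsection{Rates and known location}

The first assertion of Corollary \ref{co:rate} is Theorem \ref{th:upper}. For the second, choose $r_1$ with $\max(r,\gamma_n/2)\le r_1<\gamma_n$, and let $\Theta_1=\{\theta\in\Fcal:|\theta|=r_1\}$. Every member of $\Fcal(r_1)$ is a multiple of a member of $\Theta_1$ by a factor at least one. Hence $\Gamma(\Theta_1)=\Gamma(\Fcal(r_1))\le12\sigma^2$. It follows that
$$
x:=\frac{r_1^2}{\Gamma(\Theta_1)}\ge\max\left\{\frac{\gamma_n^2}{48\sigma^2},\ 3\log n\right\}.
$$
The class $\Theta=(r/r_1)\Theta_1$ is contained in $\Fcal(r)$, and it has $\Gamma(\Theta)=r^2/x$ and $g(\Theta)\le x$. For large $n$,
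$$
r^2/\sigma^2\le(48x)^{1-\eta}\le x^{1-\eta/2}.
$$
Thus $\sigma^2\ge g(\Theta)^{\eta/2}\Gamma(\Theta)$, and Theorem \ref{th:lower} applies.

For Corollary \ref{co:known}, the proof of Theorem \ref{th:upper} with one window and $L=2$ gives risk at most $2e^{-2}<0.3$. Conversely, $g_2(\Theta)\le d+2$. If $C$ is large enough, Lemma \ref{le:prior} with exponent $\eta/2$ gives a prior with divergence at most $0.02$. By Pinsker's inequality every test has risk at least $0.9$.

\subsubsection{Sub-Gaussian errors}

Let $\epsilon$ have independent centered coordinates with $\bE\exp(\epsilon_i^2/b^2)\le2$. The Hanson--Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) implies that, for a projection $P$ of rank $D$ and $h\ge1$,
\begin{equation}
\label{eq:hw}
\bP\left\{\big||P\epsilon|^2-\bE|P\epsilon|^2\big|>Cb^2w(D,h)\right\}\le e^{-h}.
\end{equation}

To prove Corollary \ref{co:subg}, take $\sigma=1$. By Theorem \ref{th:lower}, whose proof applies along any subsequence, $g^\eta\Gamma(\Theta)>1$ for large $n$. Hence $\Gamma(g^\eta\Theta)>g^\eta$. Choose a library that witnesses this inequality. By (\ref{eq:hw}), the scan with threshold $Cb^2$ has type I error at most $1/n$.

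For $\theta\in g^\eta\Theta$, some member $(P,h)$ of the library has $|P\theta|^2\ge g^\eta w(D,h)$. The sub-Gaussian tail bound gives $\langle P\theta,\epsilon\rangle\ge-Cb\sqrt h\,|P\theta|$ with probability at least $1-e^{-h}$. Together with (\ref{eq:hw}), this shows that
$$
|P(\theta+\epsilon)|^2-D\ge\left(g^\eta/2-Cb^2\right)w(D,h)
$$
with probability at least $1-2n^{-3}$. Since $g\to\infty$, the scan is consistent.

\subsubsection{Necessity of a loss}

We prove Theorem \ref{th:gap}. Let $d=\lfloor\sqrt n\rfloor$, $L=3\log n$, $A=\sqrt{\log d}$ and $s=\sqrt{Ld}/\log d$. Let $\Theta$ consist of the vectors in $\{0,\pm A\}^d$ with between $s/2$ and $2s$ nonzero entries.

Let the coordinates $\theta_i$ be independent, equal to $A$ and to $-A$ with probability $s/(2d)$ each, and zero otherwise. Then $\theta\in\Theta$ with probability tending to one. For large $n$,
$$
\bE e^{\theta_i^2/4}\le1+sd^{-3/4}\le2,\qquad\bE|P\theta|^2=D\sqrt{L/d}\le\sqrt{DL}
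$$
for every projection $P$ of rank $D$. Fix any library of level $L$. By (\ref{eq:hw}), with probability at least $1-e^{-L}$ all the ratios in (\ref{eq:Gamma}) are bounded by an absolute constant. Hence $\Gamma(\Theta)\le C$.

Now let $\sigma^2=\log d/(24\log\log d)$, so that $p_0:=\bP(|\epsilon_i|>A/2)\le(\log d)^{-3}$. In each window of length $d$, count the observations with $|X_i|>A/2$. Reject $H_0$ if some count exceeds $dp_0+s/8$. By Bernstein's inequality, the type I error is at most
$$
n\exp\left(-c\min\{s^2/(dp_0),\,s\}\right)\le n\exp\left(-c\min\{L\log d,\,s\}\right)\to0.
$$
On the true window, each nonzero coordinate is counted with probability at least $1/2$. For large $n$ the count therefore has mean at least $dp_0+s/5$, and its variance is at most $dp_0+2s=o(s^2)$. The test is consistent by Chebyshev's inequality. Since $g\to\infty$ and $g\le L+d$, the theorem follows.

\section*{Appendix}

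\subsection*{Proof of Lemma \ref{le:tensor}}

The argument imitates the search for a leaf in a tree of minimum cuts (Gomory and Hu, 1961), with matrix ranks in the role of capacities. The idea that a random contraction of a tensor is governed by a minimum cut is familiar from the iterated Khintchine inequality (Haagerup and Pisier, 1993) and from quantum information theory (Smolin, Verstraete and Winter, 2005).

We use induction on $k$. Assume without loss of generality that $\|T\|=1$ and $\eta\le1$. Put $\delta=\eta/12$ and $q=2/(1-\delta)\in(2,4)$. The conjugate exponent is $q'=2/(1+\delta)$. Constants depend only on $k$ and $\eta$.

\medskip\noindent{\it Step 1: choosing a cut.} Let $M=T_{12}$. By log-convexity,
$$
1=\|M\|_2^{1+2\delta}\le\|M\|_{4/3}^{2\delta}\,\|M\|_q,
$$
so $\|M\|_q\ge G^{-2\delta}$.

For $S\subset\{0,\ldots,k\}$, let $T_S$ denote $T$ viewed as a deterministic matrix, with rows indexed by $E_S=\bigotimes_{i\in S}E_i$ and columns by the remaining factors. The two terms on the right of (\ref{eq:nck}) are the norms of the matrices obtained by attaching the index $i$ to the columns and to the rows, respectively. Apply (\ref{eq:nck}) conditionally to each Gaussian vector in $M$ in turn. This gives $\|M\|_q^q\le C\sum_S\|T_S\|_q^q$, where the sum is over the sets that contain $1$ but not $2$. For one such set,
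\begin{equation}
\label{eq:cut}
G^{-2\delta}\le\|M\|_q\le C\|T_S\|_q.
\end{equation}
If $0\in S$, replace $S$ by its complement and exchange the labels $1$ and $2$. This only transposes the matrices. We may thus assume that $1\in S$ and $0,2\notin S$.

\medskip\noindent{\it Step 2: a flat part of the cut.} The singular values $s_i$ of $T_S$ satisfy $\sum_is_i^2=1$. Those not exceeding
$$
s_*=\left(\|T_S\|_q^q/2\right)^{1/(q-2)}
$$
contribute at most half of $\sum_is_i^q$. By (\ref{eq:cut}), the interval $(s_*,1]$ is covered by at most $C\log G$ intervals of the form $(s,2s]$. One of these therefore contains $D\ge1$ singular values, where
\begin{equation}
\label{eq:flat}
\|M\|_q\le C(\log G)\,D^{1/q}s.
\end{equation}
Let $P$ be the projection of $E_S$ onto the corresponding left singular vectors, and let $X$ be the tensor with $X_S=PT_S$. Then $\|X\|\ge\sqrt D\,s$. By H\"older's inequality and log-convexity,
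$$
\|X\|^2=\langle X,T\rangle=\bE\langle X_{12},M\rangle\le\|X_{12}\|_{q'}\|M\|_q\le\|X_{12}\|_1^\delta\,\|X\|^{1-\delta}\,\|M\|_q.
$$
Since $(1+\delta)/2-1/q=\delta$, this and (\ref{eq:flat}) give
$$
\|X_{12}\|_1\ge(C\log G)^{-1/\delta}Ds.
$$
Also $\sqrt D\,s\ge D^{1/q}s\ge G^{-2\delta}/(C\log G)$, by (\ref{eq:cut}) and (\ref{eq:flat}). Absorbing the logarithms into a power of $G$, we find that
\begin{equation}
\label{eq:flow}
\|X_{12}\|_1\ge cG^{-3\delta}\sqrt D.
\end{equation}
If $S=\{1\}$, then $X_{12}=PT_{12}$ and the lemma follows. This always happens when $k=2$, which starts the induction.

\medskip\noindent{\it Step 3: merging the other side of the cut.} Otherwise $2\le|S|\le k-1$. Contract the factors of $T$ outside $S\cup\{2\}$ with their Gaussian vectors. This gives a random matrix $R$, with rows indexed by $E_S$ and columns by $E_2$. Then $X_{12}=\Lambda PR$, where $\Lambda:E_S\to E_1$ contracts the factors in $S\setminus\{1\}$. The map $\Lambda$ is independent of $R$, and $\bE|\Lambda x|^2=|x|^2$. Expanding $PR$ in its singular value decomposition and using the triangle inequality, we get
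\begin{equation}
\label{eq:PR}
\|X_{12}\|_1\le\|PR\|_1.
\end{equation}

Let $O$ be the partial isometry in the polar decomposition of $PR$, so that $\tr(PRO^\top)$ is the sum of the singular values of $PR$. Define the deterministic square matrix
$$
T'=\bE\,[RO^\top].
$$
By (\ref{eq:flow}) and (\ref{eq:PR}),
\begin{equation}
\label{eq:Tprime}
\|T'\|\ge\frac{\tr(PT')}{\sqrt D}=\frac{\|PR\|_1}{\sqrt D}\ge cG^{-3\delta}.
\end{equation}
Regard $T'$ as a tensor. Its row index splits into the factors $E_i$, $i\in S$. Its column index is treated as a single new factor, which plays the role of $E_0$.

Let $Z'$ and $Z''$ be standard Gaussian vectors in $E_S$ and $E_2$, independent of $R$. For every nonnegative convex function $\Phi$ on $E_S$,
$$
\bE\Phi(T'Z')\le\bE\Phi(RO^\top Z')\le\bE\Phi(RZ'').
$$
The first inequality is Jensen's. The second holds because, given $R$, the vector $O^\top Z'$ is centered Gaussian with covariance at most the identity.

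The vector $RZ''$ is $T$ with all factors outside $S$ contracted. Fix distinct $u,v\in S$, a matrix $A$ and an exponent $r\ge1$. Take $\Phi(x)=\|Ax_{uv}\|_r^r$, where $x_{uv}$ is obtained from $x\in E_S$ by Gaussian contraction of the factors in $S\setminus\{u,v\}$. We conclude that
\begin{equation}
\label{eq:dom}
\|AT'_{uv}\|_r\le\|AT_{uv}\|_r.
\end{equation}
By (\ref{eq:Tprime}) and (\ref{eq:dom}), $\|T'_{uv}\|_{4/3}\le G\le CG^2\|T'\|$ for all distinct $u,v\in S$. The induction hypothesis thus applies to $T'$, with $CG^2$ in place of $G$ and with exponent $\eta/4$. It gives distinct $u,v\in S$ and a projection $P'$ on $E_u$, of rank $D'$, such that
$$
\|P'T_{uv}\|_1\ge\|P'T'_{uv}\|_1\ge cG^{-\eta/2}\sqrt{D'}\,\|T'\|\ge cG^{-\eta}\sqrt{D'}.
$$
This completes the induction.

\subsection*{Proof of Lemma \ref{le:U}}

We use the envelope construction known from the study of strong data processing inequalities (see, e.g., Anantharam, Gohari, Kamath and Nair, 2013). For a prior $\nu$ on the support of $\pi$, let
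$$
\psi(\nu)=\lambda K_\nu(s)-\sum_\theta\nu(\theta)\log\nu(\theta).
$$
This function is continuous on a simplex, so the convex hull of its graph is compact. Hence some finite decomposition $\pi=\sum_up_u\pi_u$, with all $p_u>0$, maximizes $\sum_up_u\psi(\pi_u)$. Let $\bP(U=u)=p_u$, and let $\theta\sim\pi_u$ given $U=u$.

Fix $u$ and a function $\phi(\theta)$ with mean zero under $\pi_u$. For small $x$, split $\pi_u$ into the two priors $(1\pm x\phi)\pi_u$ with equal weights. The corresponding laws of $Y_s$ have densities $1\pm x\hat\phi$ with respect to its law under $\pi_u$, where $\hat\phi=\bE(\phi\mid Y_s,U=u)$ is bounded. The objective therefore changes by
$$
\frac{p_ux^2}2\left(\lambda\,\bE[\hat\phi^2\mid U=u]-\bE[\phi^2\mid U=u]\right)+O(x^4).
$$
By maximality, the expression in parentheses is not positive. Thus, given $U=u$, conditional expectation maps centered functions of $\theta$ to centered functions of $Y_s$ with $L^2$ operator norm at most $\lambda^{-1/2}$. Its adjoint has the same norm, and this is the stated variance inequality.

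Comparison with the trivial decomposition gives
$$
I(U;\theta)\le\lambda\left(\bE K_{\pi_U}(s)-K_\pi(s)\right)\le\lambda\,\bE K_{\pi_U}(s).
$$
Each $K_{\pi_u}$ is convex and vanishes at zero. Therefore
$$
2I(U;\theta)\le\bE K_{\pi_U}(2\lambda s)=K_\pi(2\lambda s)+I(U;Y_{2\lambda s})\le K_\pi(2\lambda s)+I(U;\theta),
$$
which proves the bound on $I(U;\theta)$.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Anantharam, V., Gohari, A., Kamath, S. and Nair, C. (2013). On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.

Arias-Castro, E., Donoho, D. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. {\it IEEE Trans. Inform. Theory} {\bf 51}.

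Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. {\it Bernoulli} {\bf 8}.

Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. {\it Ann. Statist.} {\bf 31}.

Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. {\it Publ. Math. IH\'ES} {\bf 90}.

Birg\'e, L. (2001). An alternative point of view on Lepski's method. {\it IMS Lecture Notes Monogr. Ser.} {\bf 36}.

Cai, T. T. and Yuan, M. (2014). Rate-optimal detection of very short signal segments. arXiv:1407.2812.

Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. {\it Statist. Sinica} {\bf 23}.

De, A., Nadimpalli, S. and Servedio, R. (2022). Convex influences. {\it Innovations in Theoretical Computer Science}.

Frankston, K., Kahn, J., Narayanan, B. and Park, J. (2021). Thresholds versus fractional expectation-thresholds. {\it Ann. of Math.} {\bf 194}.

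Gomory, R. E. and Hu, T. C. (1961). Multi-terminal network flows. {\it J. Soc. Indust. Appl. Math.} {\bf 9}.

Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. {\it IEEE Trans. Inform. Theory} {\bf 51}.

Haagerup, U. and Pisier, G. (1993). Bounded linear operators between $C^*$-algebras. {\it Duke Math. J.} {\bf 71}.

Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Jeng, X. J., Cai, T. T. and Li, H. (2010). Optimal sparse segment identification with application in copy number variation analysis. {\it J. Amer. Statist. Assoc.} {\bf 105}.

Lust-Piquard, F. (1986). In\'egalit\'es de Khintchine dans $C_p$ $(1<p<\infty)$. {\it C. R. Acad. Sci. Paris} {\bf 303}.

Neykov, M. (2023). Signal detection with quadratically convex orthosymmetric constraints. arXiv:2308.13036.

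Payar\'o, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. {\it IEEE Trans. Inform. Theory} {\bf 55}.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. {\it Electron. Commun. Probab.} {\bf 18}.

Smolin, J., Verstraete, F. and Winter, A. (2005). Entanglement of assistance and multipartite state distillation. {\it Phys. Rev. A} {\bf 72}.

Talagrand, M. (1996). How much are increasing sets positively correlated? {\it Combinatorica} {\bf 16}.

Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. {\it Ann. Statist.} {\bf 47}.

Zheng, Z. and Wang, Y. (2027). Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.

\endgroup
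\end{document}
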